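# Resampling-based Inference on Optimal Treatment Regimes with Many Covariates: Sharp Dimension Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Wang (2019) established asymptotic normality and bootstrap inference for the optimal linear treatment regime and its value, with a fixed number $p$ of covariates. We determine how fast $p$ may grow with the sample size $n$. Suppose the treatment effect, weighted by the covariate density, has smoothness $b>1$ across the decision boundary. We construct a multiscale correction of the smoothed estimator that keeps its normal limits and admits a weighted bootstrap. The result holds for any linear combination of coefficients when $p=o(n^{1-1/b})$, and for the optimal value when $p=o\{n^{1-(2b+1)/(2b^2+2b)}(\log n)^{1+1/(2b)}\}$. Neither sparsity nor linearity of the Bayes rule is assumed. Both thresholds are sharp, including the logarithm: beyond them, no method attains the fixed-dimensional rate. We also obtain the exact minimax rates of both targets for all $4\le p\le n^{1-\varepsilon}$.

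## 1 Introduction

A treatment regime uses a subject's covariates to choose a treatment. It can be learned through a model for the outcome (Murphy, 2003; Qian and Murphy, 2011) or by direct maximization of an estimated value (Zhang et al., 2012). This paper takes the second, model-free route for the rules $I(x^T\beta>0)$. The targets of inference are the best parameter $\beta_0$ and its value $V(\beta_0)$.

For fixed $p$, the direct maximizer converges at the cube-root rate and needs a modified bootstrap (Cattaneo et al., 2020; Cheng and Yang, 2024). Wu and Wang (2019) smoothed the indicator, as Horowitz (1992) had done for binary response models. Their Theorems 2–4 give normal limits and bootstrap intervals, at the rate $n^{-1/2}$ for the value and at rates arbitrarily close to $n^{-b/(2b+1)}$ for the coefficients. Horowitz (1993) showed that the latter rate is optimal in binary response models. Faster rates need further structure, as in Liu et al. (2026).

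Less is known when $p$ grows. The closest work is Chen et al. (2024), who studied the smoothed maximum score estimator in diverging dimension. With one machine, their Theorem 3.1 requires $p\log n=o(n^{2(b-1)/(2b+1)})$. For sparse thresholds, Feng et al. (2022) found the minimax rate of the whole vector up to logarithms, and Feng et al. (2021) developed a decorrelated score test. Takatsu and Kuchibhotla (2025) constructed confidence sets for the whole vector that are valid in any dimension. These results do not give the best accuracy for one coefficient or for the value.

We find that accuracy and the dimensions at which it starts to deteriorate. The critical dimensions are
$$p_\theta=n^{1-1/b},\qquad p_V=n^{1-\frac{2b+1}{2b(b+1)}}(\log n)^{\frac{2b+1}{2b}}.$$
For every $b$, the first exceeds the range of Chen et al. (2024) by a power of $n$. When $b=2$, it is $n^{1/2}$ in place of $n^{2/5}/\log n$, and $p_V=n^{7/12}(\log n)^{5/4}$.

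Several ingredients come from earlier work.

- Evaluating Taylor polynomials at independent estimates follows Koltchinskii and Li (2023).
- Polynomials of logarithmic degree appear in Lepski et al. (1999) and Chang and Kuchibhotla (2026).
- Discarding products of fine scales goes back to Smolyak (1963), and Robins et al. (2017) used it for higher-order influence functions.
- Newton steps on a smoothed score were used by Chen et al. (2024).
- The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003).

The difficulty specific to our problem is that every derivative of the value function is itself estimable only at a nonparametric rate.

Section 2 describes the method, Section 3 states its properties, and Section 4 discusses limitations. The appendix lists the conditions and lemmas, and Sections S1–S2 contain the proofs.

## 2 Proposed Methods

### 2.1 Problem Setup

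We observe $n$ independent copies of $(x,A,Y)$ from a randomized trial. Here $x=(x_1,w^T)^T\in\mathbb R^p$ and $Y=AY_1^*+(1-A)Y_0^*$. The treatment $A$ is Bernoulli$(1/2)$ and independent of $(x,Y_0^*,Y_1^*)$. With $\Gamma=2(2A-1)Y$, the value of the rule $I(x^T\beta>0)$ is
$$V(\beta)=E\{2(1-A)Y+\Gamma I(x^T\beta>0)\}.$$
The parameter $\beta=(\beta_1,\theta^T)^T$ ranges over a known set $\mathbb B\subset\{-1,1\}\times\mathbb R^{p-1}$. The maximizer of $V$ is $\beta_0=(\beta_{01},\theta_0^T)^T$.

Put $z=x^T\beta_0$ and $S(z,w)=E(Y_1^*-Y_0^*\mid z,w)$. Let $f(z\mid w)$ be the conditional density of $z$, and let $g=Sf$. We assume that $g$ has an expansion of order $b$ at $z=0$, with coefficients $g_k(w)$. No smoothness in $w$ is required. Throughout,
$$\rho=p/n,\quad H=\rho^{1/(2b+1)},\quad \delta=H^b,\quad s=\lceil b\rceil-1,\quad \gamma=\tfrac18\min(b-1,1),\quad L=\lceil b/(2\gamma)\rceil .$$

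### 2.2 Challenges of inference with many covariates

This subsection is motivation only. The whole vector $\theta_0$ is best estimated with the bandwidth $H$, which gives error $\delta$. Inference on one coefficient needs a smaller bandwidth, $h=o(n^{-1/(2b+1)})$. At that bandwidth the sample Hessian has error of order $\{p/(nh^3)\}^{1/2}$, so the usual linearization fails well before $p$ reaches $p_\theta$.

For the value, evaluating an estimated rule on fresh data leaves a bias of order $\delta^2$. This is $o(n^{-1/2})$ only if $p=o(n^{1/2-1/(4b)})$.

We therefore split each derivative into contributions from dyadic bandwidths. A product of several fine-scale contributions has a small mean and a large variance, so we discard it. A formal variable $t$ records the total scale of each product.

### 2.3 Multiscale Model-free Inference

Let $K$ be a smoothed indicator, and let $K_0=K',K_1,K_2,\dots$ be kernels as in the appendix. The tuning parameters are a bandwidth $h\le H$ and an integer $m\ge s$.

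Split the sample into three equal blocks, taking $n$ divisible by 3 for simplicity. Further splits are as even as possible. We write $\mathbb P$ for the average over the part currently in use, $\mathbb P_3$ for the average over block 3, and $\mathbb P_n$ for the full average.

**Step 1 (pilot).** Split block 1 into $L+2$ parts, each used once. On the first, let $(\bar\beta_1,\theta^{(0)})$ maximize $\mathbb P\{\Gamma I(x^T\beta>0)\}$ over $\mathbb B$. Put $z(\theta)=\bar\beta_1x_1+w^T\theta$. On the second, with $h_Q=\rho^{1/8}$, compute
$$\hat Q=-\mathbb P\big[\Gamma I(|\Gamma|\le h_Q^{-1})\,h_Q^{-2}K_1\{z(\theta^{(0)})/h_Q\}\,ww^T\big].$$
Let $B=\hat Q^{-1}$, or $B=0$ if $\hat Q$ is singular. On the remaining parts, compute
$$\theta^{(\ell)}=\theta^{(\ell-1)}+B\,\mathbb P\big[w\Gamma H^{-1}K_0\{z(\theta^{(\ell-1)})/H\}\big],\qquad \ell=1,\dots,L.$$
Set $\bar\theta=\theta^{(L)}$ and $\bar z=z(\bar\theta)$.

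**Step 2 (scales).** Let $h_j=2^{J-j}\max(h,\delta)$ for $0\le j\le J$, where $J$ is determined by $H\le h_0<2H$. Define
$$\xi_k(h)=\Gamma h^{-k-1}K_k(\bar z/h).$$
For $k\le s$, put
$$\zeta_{k0}=\xi_k(h_0),\qquad \zeta_{kj}=\xi_k(h_j)-\xi_k(h_{j-1}),\qquad \zeta_k(t)=\sum_{j=0}^Jt^j\zeta_{kj}.$$
For $k>s$, put $\zeta_k=0$. Let $\eta_k=\xi_k(h)-\zeta_k(1)$.

**Step 3 (recursion).** We define vector-valued polynomials $u^{(\ell)}(t)$, starting from $u^{(0)}=0$. To compute $u^{(\ell)}$ from a set of observations, split that set into $s+1$ parts. Compute versions $u_1,\dots,u_s$ of $u^{(\ell-1)}$ from the first $s$ parts. On the last part, compute
$$u^{(\ell)}(t)=u_1(t)+B\,\mathbb P\Big\{w\sum_{k=0}^s\zeta_k(t)\prod_{i=1}^kw^Tu_i(t)\Big\}.\tag{1}$$

**Step 4 (estimators).** Split block 2 into $m+1$ parts, and compute from them versions $u_0,\dots,u_m$ of $u^{(L)}$. For a polynomial $F$, let $F_j$ be its coefficient of $t^j$, and let $[F]_r=\sum_{j\le r}F_j$. Put
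$$X_k(t)=\{\zeta_k(t)+t^J\eta_k\}\prod_{i=1}^kw^Tu_i(t),$$
$$\check\theta=\bar\theta+\Big[u_1+B\,\mathbb P_3\Big(w\sum_{k=0}^mX_k\Big)\Big]_{J+m},$$
$$\check V=\mathbb P_3\{2(1-A)Y+\Gamma K(\bar z/h)\}+\Big[\mathbb P_3\Big(w^Tu_0\sum_{k=0}^m\frac{X_k}{k+1}\Big)\Big]_{J+m}.$$
The estimators $\hat\theta$ and $\hat V$ average $\check\theta$ and $\check V$ over the three cyclic orderings of the blocks. The two targets use different choices of $(h,m)$.

### 2.4 Weighted Bootstrap

Draw weights $r_1,\dots,r_n$ with mean and variance one, and let $\bar r$ be their average. Repeat the procedure with $r_iY_i$ in place of $Y_i$ to obtain $\hat\theta^*$ and $\hat V^*$.

For a unit vector $a$, let $q_a^*(\cdot)$ be the conditional quantile function of $a^T(\hat\theta^*-\hat\theta)$. Let $q_V^*(\cdot)$ be that of $\hat V^*-\bar r\hat V$. The confidence intervals are
$$\big[a^T\hat\theta-q_a^*(1-\tfrac\alpha2),\ a^T\hat\theta-q_a^*(\tfrac\alpha2)\big],\qquad \big[\hat V-q_V^*(1-\tfrac\alpha2),\ \hat V-q_V^*(\tfrac\alpha2)\big].\tag{2}$$

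## 3 Statistical Properties

### 3.1 Asymptotic Normality

The dimension $p\ge2$, the law of the data and the unit vector $a$ may all depend on $n$. Define
$$\Omega(z,w)=E(\Gamma^2\mid z,w)f(z\mid w),\qquad \varphi_V=2Y\,I\{A=I(z>0)\},\qquad U=\operatorname{Var}(\varphi_V),$$
$$Q=E\{ww^Tg_1(w)\},\qquad D=E\{ww^T\Omega(0,w)\}\int K'^2,\qquad \Sigma=Q^{-1}DQ^{-1}.$$

**Theorem 1.** *Assume (A1)–(A5).*

*(1) Assume (K1), $m=s$, $\delta=o(h)$ and $h=o(n^{-1/(2b+1)})$. Then*
$$\sqrt{nh}\;a^T(\hat\theta-\theta_0)/(a^T\Sigma a)^{1/2}\to N(0,1)\quad\text{in distribution}.$$
*Such a bandwidth exists if and only if $p=o(p_\theta)$.*

*(2) Assume (K2) and*
$$\sqrt{\log n}\le m=o(\log n),\qquad 1\le\delta^2/h^2\le p,\qquad \delta^2/h^2=o(m),\qquad nh^{2b+2}\to0.\tag{3}$$
*Then $\sqrt n\{\hat V-V(\beta_0)\}/U^{1/2}\to N(0,1)$ in distribution. Such a pair $(h,m)$ exists if and only if $p=o(p_V)$.*

**Remark 1.** In the setting of Wu and Wang (2019), $\Sigma$ and $U$ are the variances in their Theorem 2. Thus the larger dimension costs nothing to first order. Theorem 1 also relaxes their conditions when $p$ is fixed:

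- It does not assume $S(0,w)=0$, so the Bayes rule may be nonlinear.
- Four moments replace sub-Gaussian errors.
- The restriction $h\gg n^{-1/4}$ becomes $h\gg n^{-b/(2b+1)}$.

### 3.2 Justification for the Bootstrap Intervals

**Theorem 2.** *Assume also (A6). Under the conditions of parts (1) and (2) of Theorem 1, respectively, the conditional distribution functions of*
$$\sqrt{nh}\;a^T(\hat\theta^*-\hat\theta)/(a^T\Sigma a)^{1/2}\qquad\text{and}\qquad \sqrt n(\hat V^*-\bar r\hat V)/U^{1/2}$$
*converge uniformly, in probability, to the standard normal distribution function. The coverage of the corresponding interval in (2) tends to $1-\alpha$.*

**Remark 2.** The theorem holds along arbitrary sequences of laws, so coverage is uniform over any class on which the conditions hold uniformly. The factor $\bar r$ is needed. Without it, the asymptotic bootstrap variance for the value is $U+V(\beta_0)^2$. The same observation applies to the unnormalized weights in Theorem 3(2) of Wu and Wang (2019).

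### 3.3 Minimax Rates and Sharpness of the Thresholds

Let $\mathcal P$ be the class of laws satisfying (A1)–(A4), and fix $\alpha\in(0,1/4]$. For a real parameter $\Psi$, define
$$\mathcal R_n(\Psi)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P(|\hat\Psi-\Psi|>r)\le\alpha\Big\}.$$
This is the smallest half-length of a fixed-length interval with uniform coverage $1-\alpha$. Put
$$\lambda=\log(e+n\delta^{2b+1})=\log\{e+(p/p_\theta)^b\}.$$

**Theorem 3.** *Suppose that $\mathbb B\supset\{1\}\times\{\|\theta\|\le1\}$, and that the constant $M$ in (A1)–(A4) is large enough, depending on $b$. Fix $\varepsilon>0$. For $4\le p\le n^{1-\varepsilon}$, every unit vector $a$ and all large $n$,*
$$\mathcal R_n(a^T\theta_0)\asymp n^{-\frac b{2b+1}}+\Big(\frac pn\Big)^{\frac{b^2}{2b+1}}\lambda^{-\frac b2},$$
$$\mathcal R_n\{V(\beta_0)\}\asymp n^{-\frac12}+\Big(\frac pn\Big)^{\frac{b(b+1)}{2b+1}}(\log n)^{-\frac{b+1}2}.$$
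*The lower bounds hold whenever $4\le p=o(n)$. In that range, the rate $n^{-b/(2b+1)}$ is attainable for $a^T\theta_0$ if and only if $p=O(p_\theta)$. The rate $n^{-1/2}$ is attainable for the value if and only if $p=O(p_V)$.*

**Remark 3.** The lower bounds use binary outcomes, Gaussian covariates with an intercept, and a linear Bayes rule. Hence assuming $S(0,w)=0$ would not move either threshold.

## 4 Discussions

The theorems describe what is statistically possible, and we have not studied finite-sample performance. The number of sample splits was chosen to simplify the proofs and grows quickly with $b$.

Only the first maximization in Step 1 is nonconvex. It can be replaced by any estimator of $\beta_0$ with error $O_p(\rho^{1/4})$.

As in Wu and Wang (2019), the smoothness $b$ is treated as known and the optimal rule is unique. Unknown smoothness, nonunique rules and estimated propensity scores are not covered.

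## Appendix A. Regularity Conditions and Useful Lemmas

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The constants $b>1$ and $M$ do not depend on $n$.

**(K1)** The functions $K_0=K',K_1,\dots,K_s$ are bounded. For $0\le k,l\le s$, they satisfy $\int(1+|y|^b)|K_k(y)|dy<\infty$ and $\int y^lK_k(y)dy=(-1)^kI(k=l)$.

**(K2)** $K(-\infty)=0$. The Fourier transform of $K'$ is real, even, infinitely differentiable, supported in $[-1,1]$, and equal to one near zero. For all $k\ge0$, $K_k=K^{(k+1)}/k!$.

**(A1)** $E(Y^4\mid x,A)\le M$.

**(A2)** $f(z\mid w)\le M$, and $\|w^Tu\|_r\le M\sqrt r\|u\|$ for all $u$ and all $r\ge1$.

**(A3)** $V(\beta_0)-V(\beta)\ge M^{-1}\min(\|\beta-\beta_0\|^2,1)$ on $\mathbb B$. Also, $(\beta_{01},\theta^T)^T\in\mathbb B$ whenever $\|\theta-\theta_0\|\le1/M$.

**(A4)** There is a polynomial $\Pi_w(z)=\sum_{k=0}^sg_k(w)z^k$ with $|g_k|\le M$, such that $|g(z,w)-\Pi_w(z)|\le M|z|^b$ for all $z$ and almost all $w$.

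**(A5)** $U$ and the eigenvalues of $D$ are at least $1/M$. Also, $E|\Omega(y,w)-\Omega(0,w)|\to0$ as $y\to0$, uniformly in $n$.

**(A6)** The weights are i.i.d. from a fixed law with mean one, variance one and finite fourth moment. They are independent of the data.

**Remark 4.** In (K1), $K'$ may be any kernel of order $b$ allowed by Wu and Wang (2019), and $K_1,\dots,K_s$ may be polynomials on $[-1,1]$. Their smoothness conditions imply (A4) when $f$ is bounded.

Condition (K2) describes a flat-top kernel (Politis and Romano, 1999). It gives the moment identities of (K1) for all $k,l\ge0$. Integration by parts in the Fourier integral gives, for every integer $r\geq 0$,
$$|K^{(k+1)}(y)|\le C_r(1+k)^r(1+|y|)^{-r}.\tag{4}$$

Below, $\rho\to0$ and $n$ is large. The constants $C,c,q$ may change from line to line. They depend only on $b$, $M$, the kernels, and, where these occur, $\varepsilon$ and $C_0$. For $d\in\mathbb R^{p-1}$, put
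$$\xi_k(h;d)=\Gamma h^{-k-1}K_k\{(z-w^Td)/h\}.$$
All lemmas assume (A1)–(A4) and (K1).

**Lemma A1.** *(1) For $k\le s$, and for all $k$ under (K2),*
$$\Big|E\{\xi_k(h;d)\mid w\}-\frac{(-1)^k}{k!}\Pi_w^{(k)}(w^Td)\Big|\le C\frac{(2/h)^k}{k!}(h^b+|w^Td|^b),$$
$$E\{\xi_k(h;d)^2\mid w\}\le\frac Ch\Big\{\frac{(2/h)^k}{k!}\Big\}^2.$$

*(2) The eigenvalues of $Q$ lie in $[2/M,C]$. For $\|d\|\le1$, $\|E\{w\Pi_w(w^Td)\}-Qd\|\le C\|d\|^2$.*

*(3) Under (K2), for $\|d\|\le1$,*
$$\big|E[2(1-A)Y+\Gamma K\{(z-w^Td)/h\}]-V(\beta_0)\big|\le C(h^{b+1}+h\|d\|^b+\|d\|^2).$$

Let $\Delta=\theta_0-\bar\theta$, and define the event
$$\mathcal E=\{\bar\beta_1=\beta_{01},\ \|\Delta\|\le C_0\delta,\ \|B\|\le C_0,\ \|\mathrm{Id}-BQ\|\le C_0\rho^\gamma\}.$$

**Lemma A2.** *For every $\alpha'>0$ there is a $C_0$ such that $\inf_{\mathcal P}P(\mathcal E)\ge1-\alpha'$ for all large $n$.*

Let $T$ be a random $k$-linear map on $\mathbb R^{p-1}$, with values in $\mathbb R^{p-1}$ or $\mathbb R$. Define $\mu(T)$ and $\sigma(T)$ as the suprema of the absolute mean and the standard deviation of $a_0^TT[a_1,\dots,a_k]$ over nonrandom unit vectors $a_0,\dots,a_k$. Put
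$$N(T)=\mu(T)+\sqrt p\,\sigma(T).$$
A random vector is the case $k=0$. All three quantities satisfy the triangle inequality.

**Lemma A3.** *If $T,v_1,\dots,v_k$ are independent, then*
$$\mu(T[v_1,\dots,v_k])\le\mu(T)\prod_i\mu(v_i),\qquad N(T[v_1,\dots,v_k])\le(k+2)N(T)\prod_iN(v_i).$$

In Lemmas A4–A6, all moments are conditional on block 1, and $\mathcal E$ is assumed to hold. In particular, $\xi_k(h)=\xi_k(h;\Delta)$.

Define $u^{(L+1)}$ by (1), using $\mathbb P_3$ and the polynomials $u_1,\dots,u_s$ of Step 4. For $1\le\ell\le L+1$, write
$$u^{(\ell)}=\Phi_0+R,\qquad \Phi_0(t)=B\,\mathbb P\{w\zeta_0(t)\}.$$
Put $\tau_j=(\delta/h_{\min(j,J)})^\gamma\le1$.

**Lemma A4.** *For $s\le m\le\log n$ and $1\le\ell\le L+1$,*
$$\mu(\Phi_{0j})\le C\delta2^{-bj},\qquad N(\Phi_{0j})\le C\sqrt m\,\delta2^{j/2},\tag{5}$$
$$\mu(R_j)\le C\delta2^{-bj}\tau_j\{1+(j-J)_+\}^q,\qquad N(R_j)\le Cm^q\delta2^{j/2}\tau_j\{1+(j-J)_+\}^q.\tag{6}$$
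*For $\ell=L$ and $\ell=L+1$, $\|Eu^{(\ell)}(1)-\Delta\|\le Ch_J^b$.*

For bandwidths below $\delta$, we use the condition
$$\text{(K2)},\qquad p\le n^{1-\varepsilon},\qquad s\le m\le\log n,\qquad 1\le\delta^2/h^2\le\min(c_1m,p),\tag{7}$$
where $c_1\in(0,1]$ is a sufficiently small constant. Let $v=Eu^{(L)}(1)$. For numbers $\alpha_k\in[0,1]$, put
$$G(t)=\sum_{k=0}^m\alpha_k\mathbb P_3\Big\{w\eta_k\prod_{i=1}^kw^Tu_i(t)\Big\},\qquad G_\infty=\sum_{k=0}^\infty\alpha_kE\{w\eta_k(w^Tv)^k\}.$$

**Lemma A5.** *Under (7),*
$$\sum_j2^j\mu(u_{ij})\le C\delta,\qquad \sum_j2^{-j}N(u_{ij})\le C\sqrt m\,\delta\qquad(0\le i\le m),\tag{8}$$
$$\sum_j2^j\mu(G_j)\le C2^{m/2}\delta^b,\qquad \|EG(1)-G_\infty\|\le C2^{-m/2}\delta^b,\qquad \sum_j2^{-j}N(G_j)\le e^{Cm}\sqrt{\frac p{n\delta}}.\tag{9}$$

**Lemma A6.** *(1) If $m=s$ and $\delta\le h\le H$, then*
$$\big\|a^T(\check\theta-\theta_0)-(\mathbb P_3-P)\{a^TBw\,\xi_0(h)\}\big\|_2\le C\{h^b+(\delta/h)^\gamma(nh)^{-1/2}\}.$$

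*(2) Under (7), $\|a^T(\check\theta-\theta_0)\|_2\le Ch^b+e^{Cm}(n\delta)^{-1/2}$.*

*(3) Under (7), if $m\ge\sqrt{\log n}$, then*
$$\|\check V-V(\beta_0)-(\mathbb P_3-P)\varphi_V\|_2\le Ch^{b+1}+e^{Cm}(\delta/n)^{1/2}.$$

## S1 Proofs of the Lemmas

We repeatedly use $\rho^{1/2}\le\delta\le\rho^{1/3}$ and
$$\delta/\sqrt p=(nH)^{-1/2},\qquad \delta2^{-bJ}\le h_J^b,\qquad \delta2^{J/2}/\sqrt p\le2(nh_J)^{-1/2}.\tag{10}$$
Condition (A2) implies, for any scalar random variable $Z$ and any $r\ge1$,
$$\|E(wZ)\|\le C\|Z\|_2,\qquad \big\|\,\|w\|\,\big\|_r\le C\sqrt{p+r}.\tag{11}$$
The first bound is the Cauchy–Schwarz inequality. For the second, bound $\|w\|$ by twice the maximum of $w^Tu$ over a $1/2$-net of the sphere with at most $5^p$ points, and take the $L^{p+r}$ norm.

**Proof of Lemma A1.** (1) A change of variable gives
$$E\{\xi_k(h;d)\mid w\}=h^{-k}\int K_k(y)g(w^Td+hy,w)\,dy.$$
Replace $g$ by $\Pi_w$ and use the moment identities. Condition (A4) bounds the remainder. The second moment is at most $Ch^{-2k-1}\int K_k^2$ by (A1)–(A2). Under (K2), the dependence on $k$ follows from (4).

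(2) The value at $\theta_0-d$ differs from $V(\beta_0)$ by
$$-E\int_0^{w^Td}g(y,w)\,dy=-d^TE(wg_0)-\tfrac12d^TQd+O(\|d\|^{\min(3,b+1)}).\tag{12}$$
Letting $d\to0$ in (A3) gives $E(wg_0)=0$ and the lower eigenvalue bound. The other claims follow from (A2) and $|g_k|\le M$.

(3) Replacing $K\{(z-w^Td)/h\}$ by $I(z>w^Td)$ changes the expectation by
$$h\,E\int\{K(y)-I(y>0)\}\,g(w^Td+hy,w)\,dy.$$
The function in braces decays rapidly. Its $l$th moment is $-\int y^{l+1}K'(y)dy/(l+1)=0$. Hence the change is $O\{h(h^b+\|d\|^b)\}$. Now apply (12). ∎

**Proof of Lemma A2.** All stochastic orders in this proof are uniform over $\mathcal P$. Let $d_\ell=\theta_0-\theta^{(\ell)}$.

Halfspaces through the origin have VC dimension $p$. The entropy bound and maximal inequality in van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1) therefore give
$$E\sup_\beta|(\mathbb P-P)\Gamma I(x^T\beta>0)|\le C\|\Gamma\|_2\sqrt\rho.$$
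By (A3), $\|d_0\|=O_p(\rho^{1/4})$, and $\bar\beta_1=\beta_{01}$ with probability tending to one.

Condition on this first estimate. By (A1), truncating $\Gamma$ changes the mean of $\hat Q$ by $O(h_Q^2)$. Lemma A1(1) then gives
$$\|E\hat Q-Q\|\le C(h_Q^2+h_Q^{b-1}+\|d_0\|/h_Q)=O_p(\rho^\gamma).$$
For a unit vector $u$, the summands of $u^T\hat Qu$ have sub-exponential norm at most $Ch_Q^{-3}$. Bernstein's inequality over a $1/4$-net of at most $9^p$ points gives
$$\|\hat Q-E\hat Q\|=O_p(h_Q^{-3}\sqrt\rho)=O_p(\rho^{1/8}).$$
Hence $\|B\|=O_p(1)$ and $\|\mathrm{Id}-BQ\|=O_p(\rho^\gamma)$.

Finally, $d_\ell=d_{\ell-1}-B\,\mathbb P\{w\xi_0(H;d_{\ell-1})\}$. Given the earlier parts, this average has mean $Qd_{\ell-1}+O(\delta+\|d_{\ell-1}\|^{\min(b,2)})$. Its covariance has trace at most $Cp/(nH)=C\delta^2$. By induction, $\|d_\ell\|=O_p(\rho^{1/4})$ and
$$\|d_\ell\|\le O_p(\rho^\gamma)\|d_{\ell-1}\|+O_p(\delta).$$
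Since $\rho^{\gamma L}\le\delta$, we obtain $\|d_L\|=O_p(\delta)$. ∎

**Proof of Lemma A3.** Independence gives $E\,T[v_1,\dots,v_k]=(ET)[Ev_1,\dots,Ev_k]$, which proves the first bound.

For the second, note that $E\|v_i\|^2\le N(v_i)^2$. Fix a unit vector $a_0$. Given the $v_i$, the conditional variance of $a_0^TT[v_1,\dots,v_k]$ has expectation at most $\sigma(T)^2\prod_iN(v_i)^2$. By the Efron–Stein inequality, the conditional mean has variance at most
$$\mu(T)^2\sum_i\sigma(v_i)^2\prod_{l\ne i}N(v_l)^2.$$
Thus $p$ times the total variance is at most $(k+1)N(T)^2\prod_iN(v_i)^2$. ∎

**Proof of Lemma A4.** For $k\le s$ and $j\le J$, define
$$T_{kj}[a_1,\dots,a_k]=\mathbb P\Big(w\zeta_{kj}\prod_iw^Ta_i\Big),\qquad \Phi_{kj}=BT_{kj}+I(k=1,j=0)\,\mathrm{Id}.$$
Then $R(t)=\sum_{k=1}^s\sum_{j\le J}t^j\Phi_{kj}[u_1(t),\dots,u_k(t)]$.

Each average uses at least $cn/m$ observations. Lemma A1(1) and Hölder's inequality give
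$$\sqrt p\,\sigma(T_{kj})\le C\sqrt{m\rho}\,h_j^{-k-1/2}\le C\sqrt m\,\delta2^{j/2}h_j^{-k}.\tag{13}$$
For $j\ge1$, the polynomial terms in the mean cancel. Since $h_j\ge\delta$,
$$\mu(T_{kj})\le Ch_j^{b-k}\le C\delta2^{-bj}h_j^{-k}.\tag{14}$$
For $j=0$, Lemma A1 gives
$$\mu(T_{00})\le C\delta,\qquad \|ET_{10}+Q\|\le C\delta/H,\qquad \mu(T_{k0})\le C.\tag{15}$$
These bounds prove (5). Since $\delta\le\rho^\gamma\le C\tau_0$, they also give, for $1\le k\le s$,
$$\mu(\Phi_{kj})\le C\delta^{1-k}2^{-bj}\tau_j,\qquad N(\Phi_{kj})\le C\sqrt m\,\delta^{1-k}2^{j/2}\tau_j.$$

We prove (6) by induction on $\ell$. The inputs to (1) either vanish or, by the induction hypothesis, satisfy
$$\mu(u_{ij})\le C\delta2^{-bj}(1+j)^q,\qquad N(u_{ij})\le Cm^q\delta2^{j/2}(1+j)^q.\tag{16}$$
In $R_j$, the map $\Phi_{kl}$ is applied to at most $(1+j-l)^s$ tuples of coefficients, whose degrees sum to $j-l$. Put $j'=\min(j,J)$. By Lemma A3, after increasing $q$, both $\mu(R_j)/(\delta2^{-bj})$ and $N(R_j)/(m^q\delta2^{j/2})$ are at most
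$$C\sum_{l\le j'}\tau_l(1+j-l)^q\le C\tau_j\{1+(j-J)_+\}^q\sum_{l\le j'}2^{-\gamma(j'-l)}(1+j'-l)^q.$$
The last sum is bounded. There are only $L+1$ induction steps, so (6) follows.

For the last claim, let $v_\ell=Eu^{(\ell)}(1)$. Then $\|v_\ell\|\le C\delta$ by (5)–(6). Independence, the identity $\zeta_k(1)=\xi_k(h_J)$ and Lemma A1(1) give
$$v_\ell=v_{\ell-1}+B\,E\big[w\,\Pi_w\{w^T(\Delta-v_{\ell-1})\}\big]+O(h_J^b).$$
By Lemma A1(2),
$$\|\Delta-v_\ell\|\le C\rho^\gamma\|\Delta-v_{\ell-1}\|+Ch_J^b.$$
The claim follows because $\rho^{\gamma L}\le\rho^{b/2}\le\delta^b\le h_J^b$. ∎

**Proof of Lemma A5.** The first bound in (8) follows from (16) and $b>1$. For the second, use (5)–(6) and $\tau_j\le2^{\gamma j}\tau_0$ with $\gamma<1/2$. The sum is at most $C\delta(\sqrt m+m^q\tau_0)$. Moreover $m^q\tau_0\to0$, because $\tau_0\le n^{-c}$.

Let $\bar\eta_k=E(\eta_k\mid w)$. Here $h_J=\delta\ge h$. The polynomial terms in Lemma A1(1) cancel if $k\le s$ and vanish if $k>s$. Hence
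$$\|\bar\eta_k\|_8\le C\delta^b\frac{(2/h)^k}{k!},\qquad E(\eta_k^2\mid w)\le\frac Ch\Big\{\frac{(2/h)^k}{k!}\Big\}^2.$$
Consider $Z_k=\mathbb P_3(w\eta_k\prod_{i\le k}w^Tv_i)$, where the random vectors $v_i$ are independent of each other and of block 3.

*Means.* Apply Hölder's inequality with exponent $2k$ for each factor $w^TEv_i$. Using $k^k\le e^kk!$, we obtain
$$\mu(Z_k)\le C\delta^b\frac{(C\sqrt k/h)^k}{k!}\prod_i\mu(v_i)\le C\delta^b\frac{(C/h)^k}{\sqrt{k!}}\prod_i\mu(v_i).$$
By Cauchy–Schwarz, $\sum_ky^k/\sqrt{k!}\le\sqrt2e^{y^2}$ for $y\geq 0$. So, if $c_1$ is small enough,
$$\sum_{k\ge0}2^k(C\delta/h)^k/\sqrt{k!}\le C2^{m/2}.$$
Together with (8), this proves the first bound in (9). The same series without the factor $2^k$, summed over $k>m$, is at most $C2^{-m/2}$. This proves the second bound.

*Variances.* Let $k\le m$, and put
$$\Lambda_i=\{(w^TEv_i)^2+\|w\|^2\sigma(v_i)^2\}^{1/2},\qquad \nu(v_i)=\sqrt m\,\mu(v_i)+\sqrt{p+m}\,\sigma(v_i).$$
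Then $E\{(w^Tv_i)^2\mid w\}\le\Lambda_i^2$. Also, $\|\Lambda_i\|_{4m}\le C\nu(v_i)$ by (A2) and (11).

Decompose the variance as in Lemma A3, using the first bound of (11) in each Efron–Stein term. This gives
$$\operatorname{Var}(a^TZ_k)\le\frac Cn E\Big\{(a^Tw)^2\eta_k^2\prod_i\Lambda_i^2\Big\}+C\sum_i\sigma(v_i)^2E\Big\{(a^Tw)^2\bar\eta_k^2\prod_{l\ne i}\Lambda_l^2\Big\}.$$
Now use Hölder's inequality, $\sigma(v_i)^2\le\nu(v_i)^2/p$ and $\delta^{2b}/p\le1/(nh)$ to obtain
$$\sigma(Z_k)\le C(nh)^{-1/2}\frac{(C/h)^k}{k!}\prod_i\nu(v_i).$$
By (7)–(8),
$$\sum_j2^{-j}\nu(u_{ij})\le C\delta(\sqrt m+m/\sqrt p)\le Cmh.$$
Summing over $k$ and over the degrees gives $\sum_j2^{-j}\sigma(G_j)\le e^{Cm}(nh)^{-1/2}$. The last bound in (9) follows, because $h\ge\delta/\sqrt m$ and $\delta^b\le\{p/(n\delta)\}^{1/2}$. ∎

**Proof of Lemma A6.** (1) Here $\eta_k=0$ for $k\le s$, so
$$\check\theta-\bar\theta=B\,\mathbb P_3\{w\xi_0(h)\}+[R]_{J+s}.$$
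By (6) and (10), $\sum_{j>J+s}\mu(R_j)\le Ch^b$. The last claim of Lemma A4 then gives $\|E\check\theta-\theta_0\|\le Ch^b$. Also,
$$\sigma([R]_{J+s})\le Cp^{-1/2}\delta2^{J/2}\tau_J\le C(\delta/h)^\gamma(nh)^{-1/2}.$$

(2) Take $\alpha_k=1$. Then $\check\theta-\bar\theta=[u^{(L+1)}]_{J+m}+B[G]_m$. By (5), (6), (9) and (10), its standard deviation in any direction is at most $e^{Cm}(n\delta)^{-1/2}$. By the same bounds, its mean is within $C2^{-m/2}\delta^b$ of
$$Eu^{(L+1)}(1)+BG_\infty=v+B\sum_{k\ge0}E\{w\xi_k(h)(w^Tv)^k\}=v+B\,E\{w\xi_0(h;\Delta-v)\}.$$
The last step sums the Taylor series of $K'$. Conditions (4) and (A2) justify exchanging the sum and the expectation.

Since $\|\Delta-v\|\le C\delta^b$, Lemma A1 shows that the right side is $\Delta+O(h^b+\rho^\gamma\delta^b)$. Finally,
$$2^{-m/2}+\rho^\gamma\le Cm^{-b/2}\le C(h/\delta)^b.$$

(3) Take $\alpha_k=1/(k+1)$. Then
$$\check V=\mathbb P_3\{2(1-A)Y+\Gamma K(\bar z/h)\}+[W]_{J+m}+[u_0^TG]_m,$$
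where, with $T_{kj}$ computed on block 3,
$$W(t)=\sum_{k\le s}\sum_{j\le J}\frac{t^j}{k+1}\,u_0(t)^TT_{kj}[u_1(t),\dots,u_k(t)].$$
Use (13)–(16) and Lemma A3, which also applies to the inner product as a bilinear map. They give
$$\mu(W_j)\le C\delta^22^{-bj}(1+j)^q,\qquad N(W_j)\le Cm^q\delta^22^{j/2}(1+j)^q.$$
Likewise, (8)–(9) give
$$\sum_j2^j\mu\{(u_0^TG)_j\}\le C2^{m/2}\delta^{b+1},\qquad \sum_j2^{-j}\sigma\{(u_0^TG)_j\}\le e^{Cm}(\delta/n)^{1/2}.$$

Note that $J\le C\log n\le Cm^2$. Hence the two correction terms have standard deviation at most $e^{Cm}(\delta/n)^{1/2}$. Their total mean is within $C2^{-m/2}\delta^{b+1}\le Ch^{b+1}$ of
$$EW(1)+v^TG_\infty=\sum_{k\ge0}\frac{E\{\xi_k(h)(w^Tv)^{k+1}\}}{k+1}=E\Big[\Gamma\Big\{K\Big(\frac{\bar z+w^Tv}h\Big)-K\Big(\frac{\bar z}h\Big)\Big\}\Big].$$
Apply Lemma A1(3) with $d=\Delta-v$. Since $\|d\|\le C\delta^b$ and $\delta\le n^{-c}$, it gives $|E\check V-V(\beta_0)|\le Ch^{b+1}$.

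It remains to treat the first average. We have $\varphi_V=2(1-A)Y+\Gamma I(z>0)$, and (A1)–(A2) give
$$E[\Gamma^2\{K(\bar z/h)-I(z>0)\}^2]\le C(h+\delta)\le C\delta.$$
So the centered first average differs from $(\mathbb P_3-P)\varphi_V$ by at most $C(\delta/n)^{1/2}$ in $L^2$. ∎

## S2 Proofs of Theorems 1–3

**Proof of Theorem 1.** (1) Let $\varphi_a=a^TQ^{-1}w\,\Gamma h^{-1}K'(z/h)$. Define
$$\omega(y)=\int\{K'(y'-y)-K'(y')\}^2dy'.$$
This function is bounded and tends to zero as $y\to0$. On $\mathcal E$,
$$h\,E\{a^TBw\,\xi_0(h)-\varphi_a\}^2\le C\rho^{2\gamma}+C\|\omega(w^T\Delta/h)\|_2=o(1),$$
because $\|w^T\Delta/h\|_2\le C\delta/h\to0$. Apply Lemmas A2 and A6(1), and average over the three orderings. Since $h^b=o\{(nh)^{-1/2}\}$,
$$a^T(\hat\theta-\theta_0)=(\mathbb P_n-P)\varphi_a+o_p\{(nh)^{-1/2}\}.\tag{17}$$

Lemma A1 gives $P\varphi_a=O(h^b)$, and (A1)–(A2) give $P\varphi_a^4\le Ch^{-3}$. By (A5), boundedness of $\Omega$, Cauchy–Schwarz and dominated convergence,
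$$hP\varphi_a^2=\int K'(y)^2E\{(a^TQ^{-1}w)^2\Omega(hy,w)\}\,dy=a^T\Sigma a+o(1).$$
The quantity $a^T\Sigma a$ is bounded away from zero and infinity, and $nh\to\infty$. Lyapunov's theorem gives the limit.

A suitable $h$ exists exactly when $\delta=o(n^{-1/(2b+1)})$, which is the condition $p=o(p_\theta)$.

(2) Put $\omega_n=\delta n^{1/(2b+2)}/\sqrt{\log n}$. Then $p=o(p_V)$ is equivalent to $\omega_n\to0$, and (3) implies $\omega_n\to0$.

Conversely, suppose $\omega_n\to0$. Let $\epsilon_n=\max\{\omega_n,(\log n)^{-1/2}\}$, and choose
$$m=\lceil\epsilon_n\log n\rceil,\qquad \delta^2/h^2=\min(p,\epsilon_n^{3/2}\log n).$$
Since $\delta/\sqrt p\le n^{-1/3}$, we get $hn^{1/(2b+2)}\le\max(\epsilon_n^{1/4},n^{-1/12})\to0$. The other parts of (3) are immediate.

Under (3), condition (7) holds eventually for each fixed $C_0$. Also $e^{Cm}\delta^{1/2}\to0$. Lemmas A2 and A6(3) give
$$\hat V-V(\beta_0)=(\mathbb P_n-P)\varphi_V+o_p(n^{-1/2}).\tag{18}$$
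Lyapunov's theorem applies by (A1) and (A5). ∎

**Proof of Theorem 2.** The law of $(x,A,rY)$ satisfies (A1)–(A4) with a larger $M$. It has the same $V$, $\beta_0$ and $Q$. Expansions (17)–(18) did not use (A5), so they also hold for the weighted data. Subtracting the unweighted expansions gives
$$a^T(\hat\theta^*-\hat\theta)=n^{-1}\sum_i(r_i-1)\varphi_{a,i}+o_p\{(nh)^{-1/2}\},$$
$$\hat V^*-\bar r\hat V=n^{-1}\sum_i(r_i-1)\{\varphi_{V,i}-V(\beta_0)\}+o_p(n^{-1/2}).$$
The remainders are negligible under the joint law of data and weights. By Markov's inequality they are also conditionally negligible, in probability.

The moment bounds above give $h\mathbb P_n\varphi_a^2-a^T\Sigma a=o_p(1)$ and $h^2n^{-1}\mathbb P_n\varphi_a^4=o_p(1)$. Hence Lyapunov's theorem applies conditionally to the first sum. The second sum is treated in the same way, with variance $U$.

The standardized bootstrap quantiles therefore converge in probability to normal quantiles. Theorem 1 then gives the coverage. ∎

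**Proof of Theorem 3: upper bounds.** The two claimed rates are
$$n^{-b/(2b+1)}+(\delta/\sqrt\lambda)^b\qquad\text{and}\qquad n^{-1/2}+(\delta/\sqrt{\log n})^{b+1}.$$
Choose $C_0$ so that $\mathcal E$ holds for all three orderings with probability at least $1-\alpha/2$. By Chebyshev's inequality, it suffices to bound the $L^2$ errors in Lemma A6. Take a small constant $c_2\le1$ and then a large constant $\lambda_0$.

If $\lambda\le\lambda_0$, take $m=s$ and $h=\max(\delta,n^{-1/(2b+1)})\asymp n^{-1/(2b+1)}$. Lemma A6(1) gives the error $Cn^{-b/(2b+1)}$.

If $\lambda>\lambda_0$, take $m=\lfloor c_2\lambda\rfloor$ and $\delta^2/h^2=c_1m$. Condition (7) holds because $\lambda\le\log(e+p)\le\min(p,\log n)$. Moreover,
$$(n\delta)^{-1/2}=\delta^b(e^\lambda-e)^{-1/2}.$$
For small $c_2$, Lemma A6(2) gives the error $C\delta^b(\lambda^{-b/2}+e^{-\lambda/4})\le C(\delta/\sqrt\lambda)^b$.

For the value, take $m=\lfloor c_2\log n\rfloor$ and $\delta^2/h^2=\min(c_1m,p)$. Then $e^{Cm}\delta^{1/2}\le1$ for small $c_2$, and
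$$h^{b+1}\le C(\delta/\sqrt{\log n})^{b+1}+n^{-2/3}.$$
Lemma A6(3) gives the result. ∎

**Proof of Theorem 3: lower bounds.** The laws constructed below satisfy the growth bound in (A3) for all $\beta$ with $|\beta_1|=1$. By rotating $w$, we may therefore take $a$ to be the first coordinate vector.

The idea is that the treated arm reveals the boundary only to accuracy $\delta$. The control arm carries an oscillation that cannot be detected at that accuracy.

*Step 1: construction.* Let $w=(1,\tilde w^T)^T$, where $(x_1,\tilde w)$ is standard normal in $\mathbb R^{p-1}$. For $\vartheta\in\mathbb R^{p-2}$ with $\|\vartheta\|=\delta$, put
$$v=\tilde w^T\vartheta,\qquad y=x_1+v,\qquad d_v=4(H+|v|^{1/b}+|v|).$$
Let $\kappa=\frac14\tanh$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$.

Fix a nonzero smooth function $\varrho\ge0$ supported in $[1,2]$, and set
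$$\psi(y)=\int\varrho(\omega)(\cos\omega y+\sin\omega y)\,d\omega.$$
This is a Schwartz function. It satisfies $\psi(0)>0$ and $\int_{-\infty}^0\psi=-\int\varrho(\omega)\omega^{-1}d\omega<0$. For a small constant $c_3\le1$, put
$$h=c_3\max(n^{-1/(2b+1)},\delta/\sqrt\lambda)\le H,\qquad \phi(y)=h^b\psi(y/h).$$
For $\iota\in\{0,1\}$, define the law $P_{\vartheta,\iota}$ by $Y\in\{-1,1\}$ and
$$E(Y\mid x,A=1)=\kappa_\vartheta(x):=\kappa\{x_1+v\chi(y/d_v)\},\qquad E(Y\mid x,A=0)=-\iota\phi(y).$$

*Step 2: these laws belong to $\mathcal P$.* The argument of $\kappa$ equals $y$ when $|y|\le d_v$. Otherwise it differs from $y$ by at most $|v|\le\min(|y|/4,|y|^b)$. Also, $\sup|\phi|=O(h^b)=o(H)$ and $\sup|\phi'|=o(1)$.

It follows that $S=\kappa_\vartheta+\iota\phi$ has a single zero $y_\iota$ as a function of $y$. This zero does not depend on $v$ or $\vartheta$, and
$$y_0=0,\qquad y_1=-\{4\psi(0)+o(1)\}h^b,\qquad S\operatorname{sign}(y-y_\iota)\ge c\min(|y-y_\iota|,1).\tag{19}$$
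Thus the Bayes rule is linear, with $\beta_0=(1,-y_\iota,\vartheta^T)^T$ and $z=y-y_\iota$.

Conditions (A1)–(A2) are clear. For (A4), the functions $\kappa$, $\phi$ and the normal density have uniformly bounded Hölder norms of order $b$. In addition, $|\kappa_\vartheta-\kappa(y)|\le|y|^bI(|y|>4H)\le C|z|^b$. This proves (A4).

For (A3), let $\varpi$ be the probability that the rules $\beta$ and $\beta_0$ disagree. Since $P(|z|\le\varpi/2)\le\varpi/2$, (19) gives $V(\beta_0)-V(\beta)\ge c\varpi^2$. The event $\{|w^T\theta_0|\le1\}$ has probability tending to one. There are two cases.

- If $\beta_1=-1$, then, given $w$, the rules disagree on a half-line of $x_1$ with endpoint $-w^T\theta_0$. Hence $\varpi\ge c$.
- If $\beta_1=1$, they disagree on an interval with that endpoint and length $|w^T(\theta-\theta_0)|$. By the Paley–Zygmund inequality, this length is at least $\|\theta-\theta_0\|/2$ with probability at least $3/16$. Hence $\varpi\ge c\min(\|\theta-\theta_0\|,1)$.

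This proves (A3).

*Step 3: separation.* By (19), the intercepts for $\iota=0$ and $\iota=1$ differ by at least $ch^b$.

The optimal value is $V_\iota=E\max(\kappa_\vartheta,-\iota\phi)$. By rotation invariance, it is the same for all $\vartheta$ of norm $\delta$. The integrands of $V_1$ and $V_0$ agree when $y>0$. They differ by $-\phi(y)$ when $y<y_1$, and by $O(h^b)$ in between. Therefore
$$V_1-V_0=-E\{\phi(y)I(y<0)\}+O(h^{2b})\ge ch^{b+1}.$$

*Step 4: a second-moment identity.* Let $\pi$ be the uniform law on the sphere $\|\vartheta\|=\delta$. Compare the mixtures $\int P_{\vartheta,\iota}^n\,\pi(d\vartheta)$ for $\iota=0,1$, conditionally on the treatment assignments.

The treated observations have the same law under both mixtures. Under $\iota=0$, the $n_0\le n$ control observations are independent of them and of $\vartheta$. So the likelihood ratio is the posterior mean of $\prod_{A_i=0}\{1-Y_i\phi(y_i)\}$, where the posterior of $\vartheta$ uses only the treated observations.

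Let $\vartheta,\vartheta'$ be two conditionally independent draws from that posterior. The chi-squared divergence $\mathcal D$ between the mixtures satisfies
$$1+\mathcal D=E\{1+\mathcal C(\vartheta,\vartheta')\}^{n_0}\le E\exp\{n|\mathcal C(\vartheta,\vartheta')|\},\tag{20}$$
where $\mathcal C(\vartheta,\vartheta')=E_x\{\phi(x_1+\tilde w^T\vartheta)\phi(x_1+\tilde w^T\vartheta')\}$.

The Fourier transform of $\psi$ is bounded and supported in $1\le|\omega|\le2$. Hence
$$|\mathcal C(\vartheta,\vartheta')|\le Ch^{2b}\iint_{1\le|\omega|,|\omega'|\le2}\exp\Big\{-\frac{(\omega+\omega')^2+\|\omega\vartheta+\omega'\vartheta'\|^2}{2h^2}\Big\}d\omega\,d\omega'.$$
On this domain, $\|\omega\vartheta+\omega'\vartheta'\|^2\ge\frac12\|\vartheta-\vartheta'\|^2-\delta^2(\omega+\omega')^2$. Consequently,
$$|\mathcal C(\vartheta,\vartheta')|\le C_1h^{2b+1}\exp\{-\|\vartheta-\vartheta'\|^2/(4h^2)\}.\tag{21}$$

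*Step 5: the posterior draws are rarely close.* We have $|\kappa_\vartheta(x)-\kappa(x_1)|\le|v|I(|y|\le2d_v)$. Since $v\sim N(0,\delta^2)$,
$$E\{\kappa_\vartheta(x)-\kappa(x_1)\}^2\le C\,E(v^2d_v)\le C\delta^2H=C\rho.$$
Let $\mathcal L_\vartheta$ be the likelihood of the $n_1\le n$ treated observations, and let $\bar{\mathcal L}=\int\mathcal L_\vartheta\,d\pi$. The pair $(\vartheta,\vartheta')$ has density $\int\mathcal L_\vartheta\mathcal L_{\vartheta'}/\bar{\mathcal L}$ with respect to $\pi\otimes\pi$. By Jensen's inequality, this density is at most
$$\sup_{\vartheta''}\int\frac{\mathcal L_\vartheta\mathcal L_{\vartheta'}}{\mathcal L_{\vartheta''}}=\sup_{\vartheta''}\Big\{1+E\frac{(\kappa_\vartheta-\kappa_{\vartheta''})(\kappa_{\vartheta'}-\kappa_{\vartheta''})}{1-\kappa_{\vartheta''}^2}\Big\}^{n_1}\le e^{C_2p}.$$

For $\epsilon<1/2$, the unit ball of $\mathbb R^{p-3}$ contains at least $(2\epsilon)^{-(p-3)}$ points at mutual distances greater than $2\epsilon$. Lifted to the unit sphere of $\mathbb R^{p-2}$, they are the centers of disjoint caps of radius $\epsilon$. Thus each cap has probability at most $(2\epsilon)^{p-3}$. Since $p\ge4$,
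$$P(\|\vartheta-\vartheta'\|\le\epsilon\delta)\le e^{C_2p}(2\epsilon)^{p/4}.\tag{22}$$

*Step 6: conclusion.* If $h=c_3n^{-1/(2b+1)}$, then (20)–(21) give $1+\mathcal D\le\exp(C_1c_3^{2b+1})$.

Otherwise $h=c_3\delta/\sqrt\lambda$, and
$$nh^{2b+1}\le c_3^{2b+1}n\delta^{2b+1}\le c_3^{2b+1}\min(e^\lambda,p).$$
Fix $\epsilon$ so that $e^{C_1+C_2}(2\epsilon)^{1/4}\le1/4$, and require $c_3\le\epsilon/2$. Outside the event in (22), the exponential factor in (21) is at most $e^{-\lambda}$. Splitting (20) according to that event gives
$$1+\mathcal D\le\exp(C_1c_3^{2b+1})+4^{-p}.$$

In both cases, $\mathcal D\le1/2$ when $c_3$ is small. The total variation distance between the mixtures is then at most $\sqrt{\mathcal D}/2<1/2$, for every treatment assignment and hence unconditionally. Every test between them therefore has an error probability above $1/4\ge\alpha$. By Step 3,
$$\mathcal R_n(a^T\theta_0)\ge ch^b,\qquad \mathcal R_n\{V(\beta_0)\}\ge ch^{b+1}.$$
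Since $\lambda\le\log n$, this gives all the required terms except $n^{-1/2}$.

For that term, start from any $P_{\vartheta,0}$ and add $cn^{-1/2}$ to the mean outcome in both arms. This leaves $S$ and $\beta_0$ unchanged and shifts the value by $cn^{-1/2}$. The chi-squared divergence between the two samples is at most $e^{2c^2}-1$, which is below $1/2$ for small $c$.

Finally, put $X=(p/p_\theta)^b$. The ratio of $(\delta/\sqrt\lambda)^b$ to $n^{-b/(2b+1)}$ equals $X^{b/(2b+1)}/\log^{b/2}(e+X)$, which is bounded exactly when $X$ is bounded. Similarly, $(\delta/\sqrt{\log n})^{b+1}=O(n^{-1/2})$ exactly when $p=O(p_V)$. ∎
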